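# Synaptic Decay and Spontaneous Recovery of Memory: Exponential Bounds for Linear Networks with General Input Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Relearning part of a forgotten set of associations can restore the rest, an effect known as free-lunch learning (FLL). Stone and Jupp showed that FLL is unlikely in a linear network which forgets by letting its weights decay towards zero. They assumed isotropic inputs with finite moments, and their bound on the probability of FLL is of order $1/n$ when the numbers of associations are proportional to the number $n$ of weights. Here we remove isotropy and all moment conditions on the inputs, and make the bound exponential. Suppose that $n_2$ associations are relearned and $n_1$ are not. Let the inputs be independent draws from any one distribution which makes them linearly independent, and let the targets be independent standard Gaussians, independent of the inputs. We prove that FLL has probability at most $\frac12\exp(-n_1n_2/15n)$. We also determine the exponent of the largest probability over all such input distributions: to within absolute constants for all sizes, and exactly in two limits. In particular, if $n_1+n_2=o(n)$ and $n_1n_2/n\to\infty$, this largest probability is $\exp\{-(1-2/\sqrt5+o(1))\,n_1n_2/n\}$. An exponential upper bound holds for random binary targets too.

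## Introduction

People who relearn some of the letter positions on a scrambled keyboard improve on the positions which they have not relearned [1]. Stone and Jupp [2] proved that linear networks show this free-lunch learning (FLL) if they forget by isotropic drift of their weights. In [3] they proved that the effect is reversed if the weights fall towards zero. For isotropic associations, relearning then increases the expected error on the remaining associations (Theorem 1 of [3]), and Chebyshev's inequality bounds the probability of FLL (Theorem 2 of [3]).

The second theorem covers few input distributions. It requires the matrix of nonrelearned inputs to have independent rows and to be invariant under rotations on both sides. If there are at least two rows, this forces them to be Gaussian (see Methods). Correlated, clustered and heavy-tailed inputs are therefore excluded. This leaves open whether a suitable input distribution could make FLL likely under decay.

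The closest later work concerns linear regression which interpolates noisy data. Holzmüller [4], building on Mourtada [5], bounded the expected error caused by noise from below, for general inputs with finite second moments. For centred independent targets of unit variance, his result gives an expected increase in error of at least $(1-r)^2n_1n_2/(n-n_2+1)$ in the notation below. Muthukumar et al. [6] gave high-probability lower bounds on the mean squared error of every interpolator, for sub-Gaussian or suitably bounded inputs. Zhu and Lu [7] found large deviation rates for the mean squared error of minimum-norm interpolation, with the lower tail treated for Gaussian inputs. These results do not bound the probability of FLL for general inputs, because a large mean squared error can be due to rare inputs which do not occur among those tested.

Here we bound that probability uniformly over the input distribution, and we show how far the bound can be improved.

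The protocol is that of [3]. A network with $n$ weights and one output unit learns two sets $A_1$ and $A_2$ of $n_1\ge1$ and $n_2\ge1$ associations, where $n_1+n_2\le n$. It then forgets, and relearns $A_2$ alone. Its error on $A_1$ is measured before and after relearning.

### Definition of Performance Error

The inputs of $A_i$ are the rows of an $n_i\times n$ matrix $X_i$, and its targets form a vector $d_i$. Learning gives a weight vector $w_0$ with $X_1w_0=d_1$ and $X_2w_0=d_2$. Forgetting replaces it by $w_1=rw_0$, where the scalar $r\ne1$ may be random. Relearning gives $w_2$, the orthogonal projection of $w_1$ onto $\{w:X_2w=d_2\}$. The amount of FLL is

$$\delta=\|X_1w_1-d_1\|^2-\|X_1w_2-d_1\|^2,$$

and FLL occurs if $\delta>0$.

We call a distribution $\mu$ on $\mathbb R^n$ *admissible* if $n_1+n_2$ independent draws from it are linearly independent with probability 1. This says that the network can learn arbitrary targets for them. Every distribution with a density is admissible. Our standing assumption is:

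**(A)** The inputs of $A_1$ and $A_2$ are independent draws from one admissible distribution $\mu$, and the targets are independent of the inputs.

By *Gaussian targets* we mean independent $N(0,1)$ targets. For these, put

$$P^*=P^*(n,n_1,n_2)=\sup_{\mu\text{ admissible}}P(\delta>0).$$

## Author Summary

If memories fade because synapses weaken, can practising some of them bring back the others? For a linear network with random targets, the answer was known to be "rarely" when the inputs are spread evenly over all directions. We show that the same answer holds however the inputs are distributed, provided that they are drawn independently from a common source and can be learned. If fixed fractions of the network's capacity are practised and tested, the chance of recovery falls exponentially with the number of synapses. For a large, lightly loaded network with Gaussian targets, we identify inputs which attain the slowest possible rate of decrease. They are tightly clustered around orthogonal prototypes.

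## Results

### Theoretical Results

The three theorems are summarised here and proved in Methods. All assume (A).

### Theorem 1

For Gaussian targets and all $n,n_1,n_2$,

$$\frac15\Big(1-\frac{n_2}{n}\Big)^{n_1/2}\le P^*\le\frac12\min\Big\{\exp\Big(-\frac{n_1n_2}{15n}\Big),\ \Big(1-\frac{n_2}{n}\Big)^{n_1/32}\Big\}.\tag{1}$$

Thus the probability of FLL tends to zero uniformly over admissible input distributions if and only if $n_1\log\{n/(n-n_2)\}\to\infty$.

### Theorem 2

For Gaussian targets, the exponent can be found exactly in two limits.

(a) If $n_1+n_2=o(n)$ and $n_1n_2/n\to\infty$, then

$$P^*=\exp\Big\{-(\kappa+o(1))\frac{n_1n_2}{n}\Big\},\qquad \kappa=1-\frac2{\sqrt5}=0.1055\ldots\tag{2}$$

(b) If $n_2/n\to1$, then

$$P^*=(1-n_2/n)^{(1/2+o(1))\,n_1}.\tag{3}$$

Isotropic Gaussian inputs attain the exponent in (b), but not the one in (a).

### Theorem 3

Call a random vector $d$ *sub-Gaussian with parameter* $\sigma>0$ if $E[e^{a\cdot d}]\le e^{\sigma^2\|a\|^2/2}$ for all vectors $a$. If $d_1$ and $d_2$ are independent and sub-Gaussian with parameters $\sigma_1$ and $\sigma_2$, then for $0<\alpha\le1$,

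$$P(\delta\ge0)\le P\big(\|d_2\|^2<\alpha n_2\sigma_2^2\big)+\exp\Big\{-\alpha^2\min\Big(1,\frac{\sigma_2^2}{\sigma_1^2}\Big)\frac{n_1n_2}{41n}\Big\}.\tag{4}$$

For independent equiprobable targets $\pm1$, this gives $P(\delta\ge0)\le\exp(-n_1n_2/41n)$. By conditioning, it also applies to independent isotropic target vectors with no finite moments (Corollary 2).

### Numerical Comparison

For Gaussian inputs and targets and $n_2\ge3$, Corollary 2 of [3] gives the bound $2(2n+n_2-2)/\{n_1(n_2-2)\}$. This exceeds $4/\lambda$, where $\lambda=n_1n_2/n$. Since $\frac12e^{-\lambda/15}\le15/(2e\lambda)<4/\lambda$, the upper bound in Equation 1 is smaller at every size. For $n_1=n_2=n/2$ the values are as follows.

| $n$ | Bound in [3] (Gaussian inputs) | Equation 1 (all admissible inputs) |
|---|---|---|
| 100 | $0.21$ | $0.095$ |
| 1,000 | $0.020$ | $2.9\times10^{-8}$ |
| 10,000 | $0.0020$ | $2.1\times10^{-73}$ |

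### The Geometry of Forgetting

The following informal picture explains the constant $\kappa$. Relearning moves the weights by $(1-r)u$, where $u$ is the shortest vector which fits $A_2$. This vector carries no information about the targets of $A_1$. Each input $x$ of $A_1$ multiplies the bound on the probability of FLL by $\exp\{-(u\cdot x)^2/8\}$, so FLL is most likely if the two sets of inputs barely overlap.

Independent draws in $n$ dimensions must overlap to some extent. Gaussian inputs spread the overlap thinly over all pairs. Inputs clustered around nearly $n$ orthogonal prototypes concentrate it in the roughly $n_1n_2/n$ pairs which share a prototype. Each such pair contributes a factor $E[e^{-d^2/8}]=2/\sqrt5$, where $d\sim N(0,1)$. Averaging over a Poisson number of pairs gives Equation 2. The main work in Theorem 2 is to prove that no input distribution has a smaller exponent.

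## Discussion

For linear networks with Gaussian or random binary targets, the failure of FLL under decay does not depend on isotropy of the inputs. It is enough that the relearned and nonrelearned inputs are independent draws from a common admissible distribution. The results therefore also apply to a linear output unit which reads a fixed nonlinear encoding of the stimuli, provided that the encoded inputs satisfy (A).

The upper bounds in Theorems 1 and 3 do not depend on the choice of orthogonal projection either. Their proofs apply whenever $w_2=w_1+(1-r)u$, where $u$ is any measurable function of $(X_2,d_2)$ with $X_2u=d_2$.

Some link between the two sets of inputs is necessary. If the inputs of $A_1$ alone are scaled towards zero, then for Gaussian associations the probability of FLL tends to $1/2$. Theorem 2 of [3] allows the two sets to have different isotropic distributions, and its bound depends on their relative scale. That case is outside (A), so we give a separate conditional bound for it in Equation 22.

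We have not found the exact exponent of $P^*$ when $n_1/n$ and $n_2/n$ both tend to positive limits. There, Theorem 1 determines it only to within a constant factor.

## Methods

We first reduce the problem to a Laplace transform. We bound this by adding fictitious inputs until there are more inputs than weights, which proves Theorem 1. Theorem 2(a) needs a sharp inequality for the overlap of two inputs, followed by a concentration argument. Other targets are treated last.

Throughout, $k=n_2$ and $m=n-n_2$, so that $n_1\le m$.

### Performance Errors

Let $X_2^+=X_2^T(X_2X_2^T)^{-1}$, $u=X_2^+d_2$ and $y=X_1u$. Then $w_2=w_1+(1-r)u$. The residuals on $A_1$ before and after relearning are $-(1-r)d_1$ and $(1-r)(y-d_1)$. Hence, as in Equation 21 of [3],

$$\delta=(1-r)^2\Delta,\qquad\Delta=2\,d_1\cdot y-\|y\|^2.\tag{5}$$

Take a sequence of further independent inputs from $\mu$, and let $Y_\ell$ be the matrix whose rows are the first $\ell$ of them. Define

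$$q=\int e^{-(u\cdot x)^2/8}\,d\mu(x),\qquad Z(\ell)=E\big[e^{-\|Y_\ell u\|^2/8}\big]=E[q^\ell].$$

By Jensen's inequality,

$$Z(n_1)\le Z(\ell)^{n_1/\ell}\qquad(\ell\ge n_1).\tag{6}$$

Until the last section the targets are Gaussian. Given $y\neq0$, the probability that $\Delta>0$ is then $\Phi(-\|y\|/2)$, where $\Phi$ is the standard normal distribution function. Craig's formula [8] states that

$$\Phi(-s)=\frac1\pi\int_0^{\pi/2}e^{-s^2/(2\sin^2\theta)}\,d\theta\qquad(s\ge0).$$

For $t>1/4$, restricting the integral to $\sin^2\theta\ge1/(4t)$ gives the first inequality in

$$K_t\,e^{-ts^2/2}\le\Phi(-s/2)\le\tfrac12e^{-s^2/8},\tag{7}$$

where $K_t>0$ and $K_1=1/3$. The second inequality, and direct integration over $d_1$, give

$$P(\delta>0)\le\tfrac12Z(n_1),\qquad E[e^{\Delta/4}]=Z(n_1).\tag{8}$$

### Falling with General Inputs

Put $N=k+\ell$, and let $X$ be the $N\times n$ matrix formed by placing $X_2$ above $Y_\ell$. Let $H$ be the orthogonal projection of $\mathbb R^N$ onto the column space of $X$, and let $H_0$ be its upper left $k\times k$ block.

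Exchangeability of the diagonal entries of such a projection is used in [5], and sums of its principal minors underlie volume sampling [9]. The next lemma combines these two ideas.

**Lemma 1.** With probability 1, the eigenvalues of $H_0$ lie in $(0,1]$, and at most $\ell$ of them differ from 1. Whenever $X_2v=d$,

$$\|Y_\ell v\|^2\ge d^T(H_0^{-1}-I)d.\tag{9}$$

Moreover,

$$E[\det H_0]\le\binom nk\Big/\binom Nk.\tag{10}$$

*Proof.* For $a\in\mathbb R^k$, write $\bar a=(a,0)\in\mathbb R^N$. If $a^TH_0a=\|H\bar a\|^2$ is zero, then $X_2^Ta=X^T\bar a=0$, so $a=0$. Hence the eigenvalues lie in $(0,1]$.

Take $a=H_0^{-1}d$. Since $HXv=Xv$,

$$d^TH_0^{-1}d=\bar a\cdot Xv=H\bar a\cdot Xv\le(d^TH_0^{-1}d)^{1/2}\,\|Xv\|.$$

As $\|Xv\|^2=\|d\|^2+\|Y_\ell v\|^2$, this proves Equation 9. Taking $v=X_2^+d$ shows that the positive semidefinite matrix $H_0^{-1}-I$ vanishes on the kernel of $Y_\ell X_2^+$. Its rank is therefore at most $\ell$.

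The principal $k\times k$ minors of $H$ sum to $\binom{\operatorname{rank}H}{k}\le\binom nk$. They have a common distribution, because the rows of $X$ are exchangeable. This proves Equation 10. ∎

Applying Equation 9 to $u$ and integrating over $d_2$ gives

$$Z(\ell)\le E\Big[\det\big(\tfrac34I+\tfrac14H_0^{-1}\big)^{-1/2}\Big].\tag{11}$$

We use this with three choices of $\ell$. Below, $\xi$ denotes an eigenvalue of $H_0$.

First take $N=4n$, so that $E[4^k\det H_0]\le1$. The weighted arithmetic–geometric mean inequality gives

$$\frac34+\frac1{4\xi}=\frac74\Big(\frac37+\frac47\cdot\frac1{4\xi}\Big)\ge\frac74(4\xi)^{-4/7}.$$

Thus $Z(\ell)\le(4/7)^{k/2}E[(4^k\det H_0)^{2/7}]\le(4/7)^{k/2}$. Since $n_1\le\ell\le4n$ and $\log(7/4)>8/15$, Equation 6 yields

$$Z(n_1)\le\exp(-n_1k/15n).\tag{12}$$

For the other two choices, note that for $\ell\ge m$ Equation 10 can be written as

$$E[\det H_0]\le\prod_{i=m+1}^{\ell}\frac i{k+i}\le\Big(\frac\ell{k+\ell}\Big)^{\ell-m}.$$

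Take $\ell=2m$. The right side is then $(1+k/2m)^{-m}\le(m/n)^{m/2}$. Since $\frac34+\frac1{4\xi}\ge\xi^{-1/4}$, we have $Z(\ell)\le E[\det H_0]^{1/8}$. Equation 6 yields

$$Z(n_1)\le(m/n)^{n_1/32}.\tag{13}$$

Finally take $\ell=Lm$, for an integer $L\ge2$. Using $\frac34+\frac1{4\xi}\ge\frac1{4\xi}$ for the at most $\ell$ eigenvalues other than 1 gives $Z(\ell)\le2^\ell E[\det H_0]^{1/2}$. Hence

$$Z(n_1)\le\big\{2\,(Lm/n)^{(1-1/L)/2}\big\}^{n_1}.\tag{14}$$

For a lower bound, let $\mu=N(0,I_n)$. By a standard property of the Wishart distribution ([10], Theorem 3.2.12), $\|u\|^2=d_2^T(X_2X_2^T)^{-1}d_2$ is distributed as a ratio $\chi^2_k/\chi^2_{m+1}$ of independent variables. So $b=(1+\|u\|^2)^{-1}$ has the beta distribution with parameters $(m+1)/2$ and $k/2$, and

$$E[b]=\frac{m+1}{n+1}\ge\frac mn,\qquad E[b^2]\le\frac{m+3}{m+1}E[b]^2\le2E[b]^2.$$

Equation 7 with $t=1$ gives $P(\delta>0)\ge\frac13E[e^{-\|y\|^2/2}]=\frac13E[b^{n_1/2}]$. If $n_1\ge2$, Jensen's inequality gives $E[b^{n_1/2}]\ge(m/n)^{n_1/2}$. If $n_1=1$, Hölder's inequality gives

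$$E[b^{1/2}]\ge E[b]^{3/2}E[b^2]^{-1/2}\ge(m/2n)^{1/2}.$$

Since $3\sqrt2<5$, these bounds and Equations 8, 12 and 13 prove the following.

### Theorem 1

*If (A) holds and the targets are Gaussian, then*

$$P(\delta>0)\le\tfrac12\min\big\{e^{-n_1n_2/15n},\,(1-n_2/n)^{n_1/32}\big\}.$$

*If also $\mu=N(0,I_n)$, then $P(\delta>0)\ge\frac15(1-n_2/n)^{n_1/2}$.*

Markov's inequality applied to $e^{\Delta/4}$, with Equations 8 and 12, also bounds the size of the effect.

### Corollary 1

*If (A) holds and the targets are Gaussian, then*

$$P\Big(\delta\ge-\frac2{15}(1-r)^2\frac{n_1n_2}n\Big)\le\exp\Big(-\frac{n_1n_2}{30n}\Big).$$

### The Overlap of Two Inputs

Define

$$\varphi(s)=1-(1+s^2/4)^{-1/2},\qquad\psi(s)=\varphi(\min\{|s|,2\}),$$

so that $\kappa=\varphi(1)$. The function $s\mapsto\varphi(\sqrt s)$ is increasing and concave, and vanishes at 0. Therefore

$$\varphi(\theta s)\ge\theta^2\varphi(s)\qquad(0\le\theta\le1).\tag{15}$$

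The next proof joins the trace argument behind the Welch bound [11] to the mass-shifting argument of Motzkin and Straus [12].

**Lemma 2.** Let $\nu$ be a probability distribution on $\mathbb R^n$, and let $z\mapsto h_z\in\mathbb R^n$ be measurable, with $h_z\cdot z=1$ for $\nu$-almost all $z$. Then

$$\iint\psi(h_z\cdot x)\,d\nu(x)\,d\nu(z)\ge\frac\kappa n.$$

*Proof.* We first show that, for real $a$ and $b$,

$$\psi(a)+\psi(b)\ge2\kappa\min\{1,(a+b)^2/4\}.\tag{16}$$

It suffices to treat $a,b\ge0$. The function $\varphi$ is convex on $[0,\sqrt2]$ and concave on $[\sqrt2,2]$, and $\varphi(2)>0.29>\kappa+\varphi'(1)$. So on $[0,2]$ it lies above its tangent at 1. This proves Equation 16 when $a+b=2$. The case $a+b>2$ follows by monotonicity, and the case $a+b<2$ follows from Equation 15.

Now draw $z_1,\dots,z_N$ independently from $\nu$. The matrix $A$ with entries $A_{ij}=h_{z_j}\cdot z_i$ has unit diagonal and rank at most $n$. The quadratic form of $C=(A+A^T)/2$ vanishes on the kernel of $A$, so $C$ has at most $n$ positive eigenvalues.

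Among probability vectors $p$ which minimise

$$F(p)=\sum_{i,j}p_ip_j\min\{1,C_{ij}^2\},$$

choose one with smallest support. Suppose that $|C_{ij}|\ge1$ for distinct $i,j$ in that support. Then $F$ is affine along the direction $e_i-e_j$. So one of $p_i,p_j$ can be reduced to zero without increasing $F$, which is a contradiction.

Hence $F(p)$ is the sum of the squared entries of the symmetric matrix $(\sqrt{p_i}\,C_{ij}\sqrt{p_j})$. This matrix has trace 1 and at most $n$ positive eigenvalues, so $F(p)\ge1/n$ by the Cauchy–Schwarz inequality.

Thus $F\ge1/n$ at the uniform vector too, and Equation 16 gives $N^{-2}\sum_{i,j}\psi(A_{ij})\ge\kappa/n$. Take expectations and let $N\to\infty$. ∎

### The Case of a Lightly Loaded Network

For a matrix $M$ with singular values $s_1\ge s_2\ge\cdots$, put $\Gamma(M)=\sum_j\varphi(s_j)$. We need two properties:

$$|\Gamma(M)-\Gamma(M')|\le\operatorname{rank}(M-M'),\qquad\Gamma(M)\le\sum_{\text{rows }v\text{ of }M}\varphi(\|v\|).\tag{17}$$

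The first follows from interlacing of singular values, because $\varphi$ is increasing with values in $[0,1]$. The second is Jensen's inequality for $s\mapsto\varphi(\sqrt s)$, applied to each diagonal entry of $MM^T$.

Put $M_i=Y_iX_2^+$ and $B_i=(I_k+\frac14M_i^TM_i)^{-1}$, with $B_0=I_k$.

**Lemma 3.** For every $\varepsilon>0$ there are $\beta,\gamma\in(0,1)$ with the following property. If $k\le\gamma n$ and $\ell=\lfloor\beta n\rfloor$, then for every admissible $\mu$,

$$E[\Gamma(M_\ell)]\ge(\kappa-\varepsilon)\,k\ell/n.$$

*Proof.* We follow one diagonal entry of $B_i$ as the further inputs are added one at a time.

*Step 1: reduction to one relearned input.* Let the rows of $X_2$ be $x_1,\dots,x_{k-1},z$. Let $U$ be the span of $x_1,\dots,x_{k-1}$, and let $V_z=U+\mathbb Rz$. Admissibility gives $\mu(U)=0$ almost surely. Define

$$Q_i(v)=\sum_{j<k}(v\cdot x_j)^2+\tfrac14\|Y_iv\|^2,\qquad R_i(z)=\min\{Q_i(v):v\in V_z,\ v\cdot z=1\}.$$

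The form $Q_i$ is positive definite on $U$ and on $V_z^0=\{v\in V_z:v\cdot z=0\}$. So the minimiser is unique, and we call it $h_z$.

The map $d\mapsto v=X_2^+d$ is a bijection from $\mathbb R^k$ to $V_z$, under which $d^TB_i^{-1}d=Q_i(v)+(v\cdot z)^2$. Minimising over vectors $d$ with last coordinate 1 gives $1/(B_i)_{kk}=1+R_i(z)$.

Put $a_i=E[1-(1+R_i(z))^{-1/2}]$, which is nonnegative and nondecreasing in $i$. We have $\Gamma(M_\ell)=\operatorname{tr}(I-B_\ell^{1/2})$ and $(B_\ell^{1/2})_{jj}\le((B_\ell)_{jj})^{1/2}$. By exchangeability of the rows of $X_2$,

$$E[\Gamma(M_\ell)]\ge k\,a_\ell.$$

If $a_\ell\ge\ell/n$ there is nothing more to prove. So assume that $a_i\le\beta$ for all $i\le\ell$.

*Step 2: most inputs are good.* Let $\sigma_i(x)=\sup\{|v\cdot x|:v\in U,\ Q_i(v)\le1\}$. Represent $Q_{i+1}$ on $U$ by a matrix $S$ in an orthonormal basis, and let $x_U$ denote the coordinates of the orthogonal projection of $x$ onto $U$.

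As $x$ runs over the $i+1$ rows of $Y_{i+1}$, the numbers $\frac14x_U^TS^{-1}x_U$ are exchangeable and sum to at most $\dim U<k$. By the Sherman–Morrison formula, the last of them equals $\sigma_i(x)^2/(4+\sigma_i(x)^2)$. So this quantity has expectation at most $k/(i+1)$ for a fresh input $x$.

Fix $0<\eta\le1/2$, and define the set of good inputs

$$G_i=\{z\notin U:\ \sigma_i(z)\le\eta,\ R_i(z)\le\eta\}.$$

It depends only on $x_1,\dots,x_{k-1}$ and $Y_i$. By Markov's inequality, there is a constant $C_\eta$ depending only on $\eta$ such that

$$E[1-\mu(G_i)]\le C_\eta\Big(\beta+\frac k{i+1}\Big)\qquad(i\le\ell).\tag{18}$$

*Step 3: the effect of a good pair.* Let $x$ be the last row of $Y_{i+1}$, and suppose that $x,z\in G_i$. Write $R=R_i(z)$, $R'=R_{i+1}(z)$, $\rho=h_z\cdot x$, and

$$\omega=\sup\{|v\cdot x|:v\in V_z^0,\ Q_i(v)\le1\}.$$

For $v\in V_z^0$ we have $Q_i(h_z+v)=R+Q_i(v)$. Therefore

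$$R'-R=\min_{v\in V_z^0}\big\{Q_i(v)+\tfrac14(\rho+v\cdot x)^2\big\}=\frac{\rho^2}{4+\omega^2}.$$

To bound $\omega$, let $h'$ be the $Q_i$-orthogonal projection of $h_z$ onto $U$. Then $Q_i(h')\le R\le1$, so $|h'\cdot z|\le\eta$ and $|h'\cdot x|\le\eta$. The vector $g=(h_z-h')/(1-h'\cdot z)$ is $Q_i$-orthogonal to $U$, and satisfies

$$g\cdot z=1,\qquad|g\cdot x|\le2|\rho|+1.$$

As $g\ne0$ and $Q_i$ is positive definite on $U$, we have $g\notin U$. So each $v\in V_z^0$ has the form $v_0-(v_0\cdot z)g$, with $v_0\in U$ and $Q_i(v_0)\le Q_i(v)$. It follows that

$$\omega\le\eta+\eta|g\cdot x|\le2\eta(1+|\rho|).$$

Now $(1+R)^{-1/2}-(1+R')^{-1/2}=(1+R)^{-1/2}\varphi(s)$, where

$$s^2=\frac{\rho^2}{(1+R)(1+\omega^2/4)}\ge\frac{\rho^2}{(1+\eta)\{1+\eta^2(1+|\rho|)^2\}}\ge\frac{\min\{|\rho|,2\}^2}{(1+\eta)(1+9\eta^2)}.$$

The last step holds because the preceding expression increases with $|\rho|$. By Equation 15,

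$$(1+R)^{-1/2}-(1+R')^{-1/2}\ge\theta_\eta\,\psi(h_z\cdot x),\qquad\theta_\eta=(1+\eta)^{-3/2}(1+9\eta^2)^{-1}.$$

For pairs which are not good, the left side is still nonnegative.

*Step 4: summation.* Given $x_1,\dots,x_{k-1}$ and $Y_i$, the inputs $x$ and $z$ are independent with distribution $\mu$. Applying Lemma 2 to $\mu$ conditioned on $G_i$, whenever $\mu(G_i)>0$, gives

$$a_{i+1}-a_i\ge\frac{\theta_\eta\kappa}n\,E[\mu(G_i)^2].$$

Use $\mu(G_i)^2\ge1-2(1-\mu(G_i))$ and Equation 18, and sum over $\eta\ell\le i+1\le\ell$. This yields

$$a_\ell\ge(1-\eta)\,\theta_\eta\Big\{1-2C_\eta\Big(\beta+\frac k{\eta\ell}\Big)\Big\}\frac{\kappa\ell}n.$$

Choose $\eta$ small, then $\beta$, and then $\gamma$. Since $1\le k\le\gamma n$, a small $\gamma$ ensures that $\ell\ge\beta n/2$ and $k/\ell\le2\gamma/\beta$. The right side is then at least $(\kappa-\varepsilon)\ell/n$. ∎

**The upper bound in Equation 2.** Fix $0<\varepsilon<\kappa/3$, and take $\beta$ and $\ell$ from Lemma 3. In the limit considered, eventually $k\le\gamma n$ and $\ell\ge\beta n/2$.

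Put $\bar\Gamma=E[\Gamma(M_\ell)\mid X_2]$. We show that $\bar\Gamma$ is concentrated, by the usual rank-perturbation argument for spectral statistics (see, e.g., [13]). Let $X_-$ be $X_2$ without its $j$th row $x_j$. For $a\in\mathbb R^k$, let $a_-$ be $a$ without its $j$th coordinate. Then

$$X_2^+a=X_-^+a_-+(a_j-x_j\cdot X_-^+a_-)\,X_2^+e_j,$$

because both sides lie in the row space of $X_2$ and are mapped to $a$ by $X_2$.

So $M_\ell$ differs by a matrix of rank at most 1 from a matrix which does not involve $x_j$. By Equation 17, $\bar\Gamma$ is almost surely within 1 of a function of the other rows of $X_2$. The martingale obtained by revealing the $k$ rows in turn therefore has increments bounded by 2. The Azuma–Hoeffding inequality gives $P(\bar\Gamma\le E[\bar\Gamma]-s)\le e^{-s^2/8k}$ for $s>0$.

Take $s=\varepsilon k\ell/n$, and put $\zeta=\varepsilon^2\beta^2/32$. With probability at least $1-e^{-\zeta k}$,

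$$\bar\Gamma\ge(\kappa-2\varepsilon)\,k\ell/n.\tag{19}$$

Fix an $X_2$ satisfying Equation 19. Put $c(x)=(X_2^+)^Tx$ and $W_i=(\det B_i)^{1/2}$. Integration over $d_2$ shows that $W_i$ is the conditional expectation of $e^{-\|Y_iu\|^2/8}$ given the inputs. If $x$ is the last row of $Y_{i+1}$, the matrix determinant lemma gives

$$W_{i+1}=W_i\,\big\{1-\varphi\big(\|B_i^{1/2}c(x)\|\big)\big\}.\tag{20}$$

Suppose that $W_i\ge e^{-\zeta k}$. All eigenvalues of $B_i$ are at most 1, so at most $2\zeta k/\varepsilon\le\varepsilon k\ell/n$ of them are less than $e^{-\varepsilon}$. Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of the remaining eigenvalues.

Let $M'=Y'X_2^+$, where $Y'$ is an independent copy of $Y_\ell$. Apply Equation 17 to $M'$ and $M'\Pi$, and average over $Y'$. This gives

$$\bar\Gamma\le\frac{\varepsilon k\ell}n+\ell\int\varphi(\|\Pi c(x)\|)\,d\mu(x).$$

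Since $\|B_i^{1/2}c(x)\|^2\ge e^{-\varepsilon}\|\Pi c(x)\|^2$, Equations 15 and 19 imply

$$\int\varphi\big(\|B_i^{1/2}c(x)\|\big)\,d\mu(x)\ge\kappa_\varepsilon\frac kn,\qquad\kappa_\varepsilon=e^{-\varepsilon}(\kappa-3\varepsilon).$$

The sequence $W_i$ is nonincreasing and starts at 1. By Equation 20, each step therefore multiplies $E[W_i\mathbf 1\{W_i\ge e^{-\zeta k}\}\mid X_2]$ by at most $1-\kappa_\varepsilon k/n$. Hence

$$E[W_{n_1}\mid X_2]\le e^{-\kappa_\varepsilon n_1k/n}+e^{-\zeta k}.$$

Now average over $X_2$. As soon as $n_1/n\le\zeta$, we have, for every admissible $\mu$,

$$Z(n_1)\le e^{-\kappa_\varepsilon n_1k/n}+2e^{-\zeta k}\le3e^{-\kappa_\varepsilon n_1k/n}.\tag{21}$$

Since $\kappa_\varepsilon\to\kappa$ as $\varepsilon\to0$, Equation 8 gives the upper bound in Equation 2.

**The lower bound in Equation 2.** Choose integers $D$ with $n_1+n_2=o(D)$ and $D=o(n)$, and put $J=n-D$. Let $\mu$ be the distribution of

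$$x=(p,\tau g)\in\mathbb R^J\times\mathbb R^D.$$

Here the prototype $p$ is uniform on the $J$ standard basis vectors, $g\sim N(0,I_D)$ is independent of $p$, and $\tau>0$. The Gaussian parts make $\mu$ admissible. They also make the last $D$ coordinates of $u$ not all zero, so $y\ne0$ almost surely.

Fix $t>1/4$, and put $\varphi_t(s)=1-(1+ts^2)^{-1/2}$. Equation 7, Jensen's inequality and integration over $d_2$ give

$$P(\delta>0)\ge K_t\,E\big[e^{-t(u\cdot x)^2/2}\big]^{n_1}=K_t\big\{1-E[\varphi_t(\|c(x)\|)]\big\}^{n_1},$$

where $x$ is a fresh input.

Write $X_2=(T,\tau G)$, where the rows of $T$ are prototypes. The vector $c(x)$ minimises

$$\|p-T^Ta\|^2+\tau^2\|g-G^Ta\|^2\qquad(a\in\mathbb R^k).$$

The minimisers of the first term form the set $c_0+\ker T^T$. Here $c_0$ gives equal weights, summing to 1, to the rows whose prototype is $p$, and $c_0=0$ if there are none. Thus $c_0\perp\ker T^T$, $\|c_0\|\le1$ and $P(c_0\ne0)\le k/J$.

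Let $c_0+c_1$ minimise the second term over this set. It is unique because $G^T$ is injective. Comparison with $c_0+c_1$ shows that $\|g-G^Tc(x)\|\le\|g-G^T(c_0+c_1)\|$, and that the first term at $c(x)$ is within $O(\tau^2)$ of its minimum. Hence $c(x)$ stays bounded as $\tau\to0$, and its only limit point is $c_0+c_1$.

Condition on the prototypes, and let $j=\dim\ker T^T$. In an orthonormal basis, the restriction of $G^T$ to $\ker T^T$ is a standard Gaussian $D\times j$ matrix. It is independent of $g-G^Tc_0$, which has distribution $N(0,(1+\|c_0\|^2)I_D)$. The inverse of the corresponding Wishart matrix has mean $I_j/(D-j-1)$ [10]. So the conditional mean of $\|c_1\|^2$ is

$$\frac{(1+\|c_0\|^2)\,j}{D-j-1}\le\frac{2j}{D-k-1}.$$

Also, $j$ is at most the number of pairs of equal rows of $T$, so $E[j]\le k^2/2J$.

The derivative of $s\mapsto\varphi_t(\sqrt s)$ is at most $t/2$, so $\varphi_t(\|c_0+c_1\|)\le\varphi_t(\|c_0\|)+t\|c_1\|^2/2$. By bounded convergence,

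$$\lim_{\tau\to0}E[\varphi_t(\|c(x)\|)]\le\frac kJ\Big\{\varphi_t(1)+\frac{tk}{2(D-k-1)}\Big\}=(\varphi_t(1)+o(1))\frac kn.$$

Taking $\tau$ small enough for each $n$ gives $\log P^*\ge-(\varphi_t(1)+o(1))\,n_1k/n$. Finally, $\varphi_t(1)\to\kappa$ as $t\downarrow1/4$.

This proves part (a) below. For part (b), let $m/n\to0$ in Equation 14, then let $L\to\infty$, and compare with the lower bound in Theorem 1.

### Theorem 2

*Suppose that (A) holds and the targets are Gaussian.*

*(a) If $n_1+n_2=o(n)$ and $n_1n_2/n\to\infty$, then $-\dfrac{n}{n_1n_2}\log P^*\to1-\dfrac2{\sqrt5}$.*

*(b) If $n_2/n\to1$, then $\dfrac{\log P^*}{n_1\log(1-n_2/n)}\to\dfrac12$.*

For $\mu=N(0,I_n)$ we have $Z(n_1)=E[(1+\|u\|^2/4)^{-n_1/2}]$. By chi-squared tail bounds, $\|u\|^2\ge(1-\varepsilon)k/n$ except with probability exponentially small in $k$. In the limit (a) this gives $Z(n_1)\le\exp\{-(1/8-o(1))n_1n_2/n\}$. Since $1/8>\kappa$, isotropic Gaussian inputs are not extremal there.

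### The Case of General Targets

Let $d_1$ and $d_2$ be independent and sub-Gaussian with parameters $\sigma_1$ and $\sigma_2$. Rescaling all targets by a common factor does not change the sign of $\Delta$. Divide them by $\max(\sigma_1,\sigma_2)$. Then $d_1$ is sub-Gaussian with parameter 1, and $d_2$ is sub-Gaussian with parameter $\sigma=\min(1,\sigma_2/\sigma_1)$.

Given the inputs and $d_2$, Markov's inequality applied to $e^{\Delta/4}$ bounds the probability that $\Delta\ge0$ by $e^{-\|y\|^2/8}$. Let $\mathcal E$ be the event that $\|d_2\|^2\ge\alpha k\sigma^2$. As in Equation 6, for $\ell\ge n_1$,

$$P(\delta\ge0)\le P(\mathcal E^c)+E[\mathbf 1_{\mathcal E}\,q^\ell]^{n_1/\ell}.$$

Since $\xi^{-1}-1\ge1-\xi$, Equation 9 gives

$$E[\mathbf 1_{\mathcal E}\,q^\ell]\le e^{-\alpha k\sigma^2/8}\,E\big[e^{d_2^TH_0d_2/8}\big].$$

Let $g\sim N(0,I_k)$ be independent of everything else. For fixed $H_0$,

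$$E\big[e^{d_2^TH_0d_2/8}\big]=E\big[e^{g\cdot H_0^{1/2}d_2/2}\big]\le E\big[e^{\sigma^2g^TH_0g/8}\big]=\det\big(I-\tfrac14\sigma^2H_0\big)^{-1/2}.$$

By convexity, $-\frac12\log(1-s/4)\le s\log(2/\sqrt3)$ on $[0,1]$. So the last expression is at most $\prod_{j\le k}b_j$, where

$$b_j=(2/\sqrt3)^{\sigma^2H_{jj}}\le1+(2/\sqrt3-1)\,\sigma^2H_{jj}.$$

Maclaurin's inequality states that the mean of the products of $k$ out of $N$ nonnegative numbers is at most the $k$th power of their mean. The numbers $b_1,\dots,b_N$ are exchangeable and $\operatorname{tr}H\le n$, so

$$E\Big[\prod_{j\le k}b_j\Big]\le\exp\{(2/\sqrt3-1)\,\sigma^2kn/N\}.$$

Take $N=\lceil3n/\alpha\rceil$, so that $n_1\le\ell\le3n/\alpha$. Since $\frac18-\frac13(2/\sqrt3-1)>\frac3{41}$, we obtain $E[\mathbf 1_{\mathcal E}\,q^\ell]\le e^{-3\alpha k\sigma^2/41}$. Raising this to the power $n_1/\ell$ proves the following.

### Theorem 3

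*If (A) holds, and $d_1$ and $d_2$ are independent and sub-Gaussian with parameters $\sigma_1$ and $\sigma_2$, then Equation 4 holds for every $\alpha\in(0,1]$.*

A vector of independent equiprobable signs is sub-Gaussian with parameter 1. So is a vector which is uniform on the sphere of radius $\sqrt j$ in $\mathbb R^j$, because the even moments of its unit projections are at most those of $N(0,1)$. Taking $\alpha=1$, and conditioning on $\|d_1\|$ and $\|d_2\|$ in the isotropic case, gives the next result.

### Corollary 2

*Suppose that (A) holds. If the targets are independent equiprobable signs, then $P(\delta\ge0)\le e^{-n_1n_2/41n}$. If $d_1$ and $d_2$ are independent, isotropic and almost surely nonzero, then*

$$P(\delta\ge0)\le\exp\Big(-\frac{n_1n_2}{41n}\Big)+E\Big[\exp\Big(-\frac{n_1^2\,\|d_2\|^2}{41n\,\|d_1\|^2}\Big)\Big].$$

Since $e^{-s}\le1/(es)$, the last term is at most $16(n/n_1^2)\,E[\|d_1\|^2]\,E[\|d_2\|^{-2}]$. So a bound of the form given in Theorem 2 of [3] holds for every admissible input distribution.

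It remains to consider the hypotheses of that theorem itself, under which $X_2$ may be distributed differently from $X_1$. Let $n_1\ge2$. For each fixed $a$, the vector $X_1a$ is then isotropic with independent coordinates. It is therefore centred Gaussian, by the Herschel–Maxwell theorem. As the rows of $X_1$ are also isotropic, its entries are independent $N(0,s^2)$ variables for some $s$.

Equation 5 still holds, with $X_2^+$ the Moore–Penrose inverse. Given its length, $d_1$ is sub-Gaussian with parameter $\|d_1\|/\sqrt{n_1}$. So, given also $y$, the probability that $\Delta\ge0$ is at most $\exp\{-n_1\|y\|^2/(8\|d_1\|^2)\}$. Integrating over $X_1$ gives

$$P\big(\delta\ge0\,\big|\,X_2,d_2,\|d_1\|\big)\le\Big(1+\frac{n_1s^2\|X_2^+d_2\|^2}{4\|d_1\|^2}\Big)^{-n_1/2},\tag{22}$$

which is an exponential counterpart of the conditional bound in Equation 34 of [3].
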